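# A Sharp Criterion for the Generalization of Uniformly Stable Algorithms with Ergodic Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of learning from time series usually assume that the data are mixing. We show that, for stationary ergodic data and losses in $[0,1]$, the decisive property is absolute continuity. Consider the joint law of one observation and all observations at least $r$ steps away. Let $s$ be the limit, as $r\to\infty$, of the mass of its singular part with respect to the product of its two marginals. Every algorithm whose uniform stability parameter tends to zero has generalization gap at most $s+o(1)$ in probability, on the whole sample and on any window of growing length. The value $s$ is attained on windows of the given sequence, and on the whole sample of an ergodic sequence that is no more dependent at long range. For Markov chains, and for Gaussian sequences with a smooth spectral density, $s=0$ is necessary and sufficient for the usual gap on the given sequence. For time-varying losses, the worst-case gap equals an averaged form of the $\varphi'$-coefficient of Fu et al. (2023). For such losses on finite alphabets, a trivial one-sided tail always suffices if and only if the stability parameter is $O(1/n)$. These results are asymptotic and give no rates.

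## 1 Introduction

An algorithm is uniformly stable if changing one training example changes its loss very little at every test point (Bousquet & Elisseeff, 2002). For independent data, this alone forces the training error to be close to the population risk, however large the hypothesis space is. The principle is also complete: every learnable problem with bounded loss can be learned by a stable, possibly randomized, algorithm (Shalev-Shwartz et al., 2010).

For time series, the principle has been established under mixing assumptions. Mohri & Rostamizadeh (2010) treated $\varphi$-mixing and $\beta$-mixing sequences. Fu et al. (2023) stated sharper bounds in terms of an unusual coefficient $\varphi'$, which conditions a single observation on both the remote past and the remote future. They asked whether this coefficient can be replaced by a weaker one.

These conditions are only sufficient. They exclude long-memory Gaussian sequences, periodic chains and noisy observations of many dynamical systems. They also do not explain why the future should enter at all. We therefore ask which property of a stationary sequence makes stability imply generalization.

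Our contributions are as follows.

1. We introduce the singularity coefficient $s$ and show that it bounds the limiting gap of every stable algorithm on an ergodic sequence. We prove that the bound is attained in two senses. In particular, $s=0$ is the weakest sufficient condition among those preserved when long-range dependence is reduced.

2. For losses that vary with time, we show that the worst-case limiting gap is exactly the averaged $\varphi'$-coefficient. On finite alphabets, $O(1/n)$ is the exact stability threshold up to which independence from the remote past is enough.

3. We deduce that every bounded problem learnable from i.i.d. data is learnable from ergodic data with $s=0$. We also obtain zero–one laws for Markov chains and for Gaussian sequences with a smooth spectral density. Long memory can be harmless, while exponential strong mixing can allow complete overfitting.

Section 2 reviews related work. Section 3 develops a law of large numbers for stable sums. Section 4 contains the main results, Section 5 their applications, and Section 6 the conclusions. Proofs are in the appendices.

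## 2 Related Work

**Algorithmic stability.** For independent data, Feldman & Vondrák (2018) bounded the second moment of the gap. Nearly optimal tail bounds followed (Feldman & Vondrák, 2019; Bousquet et al., 2020). Nguyen-Cung & Nguyen (2026) removed the last logarithm, and Dewasurendra (2026) gave a matching lower bound. The closest works on dependent data are Mohri & Rostamizadeh (2010) and Fu et al. (2023). We use their device of erasing a window around one example. Agarwal & Duchi (2013) studied stable online algorithms with mixing data, and Zhang et al. (2019) studied dependency graphs.

**Learning with dependent data.** Uniform laws of large numbers pass from i.i.d. to $\beta$-mixing sequences (Nobel & Dembo, 1993). For countable VC classes they hold for all ergodic sequences (Adams & Nobel, 2010). These results restrict the hypothesis class, whereas we do not. Aaronson et al. (1996) proved the strong law for bounded U-statistics of an ergodic sequence that is discrete or $\beta$-mixing. Our condition covers both cases, and the algorithm in Corollary 7 adapts their counterexample.

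**Two-sided prediction.** Ornstein & Weiss (1975) showed that a sequence can be unpredictable from its remote past and yet determined by its remote past and future together. The proof of Theorem 5 adds error correction to this phenomenon. The Gaussian interpolation criterion in Section 5.3 goes back to Kolmogorov and Yaglom (see Rozanov, 1967).

## 3 A Law of Large Numbers for Stable Sums

Let $\mathbf Z=(Z_i)_{i\in\mathbb Z}$ be a stationary sequence in a standard Borel space $\mathcal Z$, with marginal $\mu$ and shift $\theta$. For $r\ge1$, let $Y_r=(Z_j)_{|j|\ge r}$ and let $Q_r$ be its law. Consider the Lebesgue decomposition of the law of $(Z_0,Y_r)$ with respect to $\mu\otimes Q_r$. Let $q_r$ be the density of the absolutely continuous part, and let $N_r$ be a $(\mu\otimes Q_r)$-null set carrying the singular part.

**Definition 1** (Singularity Coefficient). We put $s(r)=\Pr\{(Z_0,Y_r)\in N_r\}$ and $s=\lim_{r\to\infty}s(r)$.

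**Definition 2** (Averaged $\varphi'$-Coefficient). We put
$$b(r)=\sup_E\big(\Pr\{(Z_0,Y_r)\in E\}-(\mu\otimes Q_r)(E)\big),\qquad b=\lim_{r\to\infty}b(r).$$

Neither coefficient increases when $Y_r$ is passed through a Markov kernel, so both limits exist. We have
$$b(r)=\mathbb E\!\int(1-q_r(z,Y_r))_+\,d\mu(z)=s(r)+\mathbb E\!\int(q_r(z,Y_r)-1)_+\,d\mu(z).\tag{3.1}$$
The number $b(r)$ is the expected total variation distance between $\mathrm{Law}(Z_0\mid Y_r)$ and $\mu$. The coefficient $\varphi'(r)$ bounds the same distance almost surely. Hence $s(r)\le b(r)\le\varphi'(r)$.

We will use the following observation.

**(AC)** Suppose a measure bounded above by the law of $(Z_0,Y_r)$ has a density with respect to some product of $\sigma$-finite measures. Then it is absolutely continuous with respect to $\mu\otimes Q_r$. Indeed, the density vanishes almost everywhere outside the rectangle on which both marginal densities are positive.

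**Example 1** (Mixing sequences). Decouple the past, the present and the future, and then recouple the past and the future. This gives $b(r)\le3\beta(r)$, where $\beta$ is the $\beta$-mixing coefficient. Thus $s=b=0$ under $\beta$-, $\varphi$- or $\psi$-mixing at any rate.

**Example 2** (Sequences that need not mix). By (AC), $s=0$ whenever $\mathcal Z$ is countable. The same holds if $Z_i=X_i+\xi_i\in\mathbb R^d$, where $(X_i)$ is any stationary sequence and $(\xi_i)$ is independent i.i.d. noise with a density.

Let $S=(Z_1,\dots,Z_n)$. We call a measurable function $h:\mathcal Z^n\times\mathcal Z\to[0,1]$ *$\gamma$-stable* if changing one entry of its first argument changes its value by at most $\gamma$. For fixed $r$, write
$$\chi_i=\mathbb I_{[(Z_0,Y_r)\in N_r]}\circ\theta^i,\qquad p_i(z)=q_r(z,Y_r\circ\theta^i).$$
The following theorem is proved in Section A.

**Theorem 1.** *Let $\mathbf Z$ be stationary, $r\ge1$ and $\eta>0$. There is $R=R(\mathbf Z,r,\eta)$ with the following property. For any $n$, any $\gamma$-stable $h_1,\dots,h_n$ and any nonempty $I\subseteq[n]$, the variables*
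$$X_i=(1-\chi_i)\,h_i(S,Z_i)-\int h_i(S,z)\,p_i(z)\,d\mu(z)$$
*satisfy*
$$\mathbb E\Big(\frac1{|I|}\sum_{i\in I}X_i\Big)^2\le\eta+8r\gamma+\frac{2R}{|I|}.$$

**Remark 1.** Earlier analyses replace the conditional law of $Z_i$ by $\mu$ and pay a mixing coefficient for each $i$. Theorem 1 keeps the conditional density $p_i$, which may be far from $1$. The ergodic theorem will average these densities afterwards, and only the singular part survives that averaging.

## 4 Stability and Generalization

An algorithm maps $S$ to a model $\mathbf w_S$, and the loss $f(\mathbf w;z)$ takes values in $[0,1]$. The model space and the loss may depend on $n$. For an interval $I\subseteq[n]$, put
$$F(\mathbf w)=\int f(\mathbf w;z)\,d\mu(z),\qquad \mathrm{gen}_I=F(\mathbf w_S)-\frac1{|I|}\sum_{i\in I}f(\mathbf w_S;Z_i).$$
The usual generalization gap is $\mathrm{gen}=\mathrm{gen}_{[n]}$.

**Definition 3** (Uniform Stability). An algorithm is $\gamma_n$-uniformly stable if $h(S,z)=1-f(\mathbf w_S;z)$ is $\gamma_n$-stable for each $n$. We call it *stable* if this holds with some $\gamma_n\to0$. For a randomized algorithm, the loss is averaged over the internal randomness.

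Every stable function $h$ arises in this way: take $\mathbf w_S=S$ and $f=1-h$. We say that *stability implies generalization on $\mathbf Z$* if $\mathrm{gen}\to0$ in probability for every stable algorithm.

**Remark 2.** Our test point is independent of $S$. Fu et al. (2023) instead use the next observation. If that risk is taken conditionally on $S$, the question degenerates. For a constant algorithm with loss $g$ on an ergodic sequence, the gap converges in law to $\mathbb E[g(Z_0)\mid Z_{-1},Z_{-2},\dots]-\int g\,d\mu$. This vanishes for all $g$ only when the data are i.i.d.

**Definition 4** (Domination). A stationary sequence $\tilde{\mathbf Z}$ is *dominated* by $\mathbf Z$ if, for every $r$, there is $r'$ such that $(\tilde Z_0,\tilde Y_{r'})$ can be obtained in law from $(Z_0,Y_r)$ by passing $Y_r$ through a Markov kernel.

A dominated sequence has the same marginal, and its distant observations carry no more information about the present. The next theorem is proved in Section B.

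**Theorem 2** (Worst-Case Gap). *Let $\mathbf Z$ be stationary and ergodic.*

*(a) For every stable algorithm and all intervals $I_n\subseteq[n]$ with $|I_n|\to\infty$,*
$$\mathbb E\big(|\mathrm{gen}_{I_n}|-s\big)_+\to0 .$$

*(b) There are a stable algorithm and intervals with $|I_n|\to\infty$ such that $\mathbb E\,\mathrm{gen}_{I_n}\to s$.*

*(c) Let $\gamma_n\to0$ and $n\gamma_n\to\infty$. There are an ergodic sequence dominated by $\mathbf Z$ and a permutation-invariant $\gamma_n$-uniformly stable algorithm such that, on that sequence, $\limsup_n\mathbb E\,\mathrm{gen}=s$.*

Domination cannot increase $s$, so we obtain a characterization.

**Corollary 3.** *For stationary ergodic $\mathbf Z$, the following are equivalent.*

1. *$s=0$.*
2. *$\mathrm{gen}_{I_n}\to0$ in probability for every stable algorithm and all intervals with $|I_n|\to\infty$.*
3. *Stability implies generalization on every ergodic sequence dominated by $\mathbf Z$.*

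**Remark 3.** Take any measure of dependence between $Z_0$ and $Y_r$ that obeys the data processing inequality. Suppose its decay to zero guarantees, for ergodic sequences, that stability implies generalization. Corollary 3 shows that its decay then forces $s=0$. In this sense no weaker coefficient can replace $\varphi'$.

**Remark 4.** For the usual gap on $\mathbf Z$ alone, $s=0$ is not always necessary. Let $(B_i)$ be i.i.d. fair bits, $t_k=2^{2^k}$ and $Z_i=(B_{i+t_k})_{k\ge1}$. Then $Y_r$ determines all but finitely many bits of $Z_0$, so $s=1$.

Let $k$ be the largest index with $t_k-t_{k-1}<n$. The first $k$ bits divide $\mathcal Z$ into $O(\log n)$ cells, and each cell frequency has variance $O(k^2/n)$. Given their cells, the examples are independent and uniform on those cells. The average of these conditional laws therefore tends to $\mu$ in total variation. The bound for independent data (Nguyen-Cung & Nguyen, 2026), applied conditionally, gives $\mathrm{gen}\to0$ for stable algorithms. Section 5 gives two standard classes in which this cannot happen.

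We next allow **time-varying losses** $f_1,\dots,f_n$, as in trend fitting or any model that uses the date as a feature. Stability is required of each $h_i(S,z)=1-f_i(\mathbf w_S;z)$, and the gap is
$$\mathrm{gen}^*=\frac1n\sum_{i=1}^n\Big(\int f_i(\mathbf w_S;z)\,d\mu(z)-f_i(\mathbf w_S;Z_i)\Big).$$
The moment bounds of Bousquet et al. (2020) and Fu et al. (2023) also allow a different function for each index. Here the answer is exact for the whole sample of $\mathbf Z$ itself. The proof is in Section C.

**Theorem 4** (Time-Varying Losses). *Let $\mathbf Z$ be stationary and ergodic. Every stable algorithm satisfies $\mathbb E(|\mathrm{gen}^*|-b)_+\to0$, and some stable algorithm satisfies $\mathbb E\,\mathrm{gen}^*\to b$.*

For finite $\mathcal Z$, reverse martingale convergence shows that $b=0$ exactly when $Z_0$ is independent of the two-sided tail $\bigcap_r\sigma(Y_r)$. The next theorem, proved in Section D, determines when the one-sided tail $\bigcap_r\sigma(Z_j:j\le-r)$ is enough.

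**Theorem 5** (One-Sided Threshold). *Let $\gamma_n\to0$. The following are equivalent.*

1. *$\gamma_n=O(1/n)$.*
2. *On every finite-valued stationary sequence with trivial one-sided tail, every $\gamma_n$-uniformly stable algorithm has $\mathrm{gen}^*\to0$ in probability.*

## 5 Applications

The results of this section are proved in Section E.

### 5.1 Learnability

Fix a loss in $[0,1]$. Suppose an algorithm $A$ has expected excess risk at most $\epsilon(m)\to0$ on $m$ i.i.d. examples from any distribution. Following Shalev-Shwartz et al. (2010), let $A'$ run $A$ on $\lfloor\sqrt n\rfloor$ examples drawn uniformly with replacement from $S$.

**Corollary 6.** *On every stationary ergodic sequence,*
$$\limsup_n\ \mathbb EF(A'(S))-\inf_{\mathbf w}F(\mathbf w)\le s.$$

Thus a single algorithm is consistent on all ergodic sequences with $s=0$, whether or not uniform convergence holds.

### 5.2 Markov Chains

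**Corollary 7.** *Let $\mathbf Z$ be a stationary ergodic Markov chain. If, for some $k\ge1$, the law of $(Z_0,Z_k)$ is not singular to $\mu\otimes\mu$, then $s=0$ and stability implies generalization. Otherwise $s=1$, and a permutation-invariant $(1/n)$-uniformly stable algorithm has $\mathrm{gen}\ge1-1/n$ almost surely.*

**Remark 5.** Run countably many independent symmetric $\pm1$ chains, each with lag-one correlation $\vartheta\in(0,1)$. The product chain is reversible and has maximal correlation $\vartheta^k$ at lag $k$, so it is exponentially strongly mixing. The limiting correlation across coordinates of $Z_0$ and $Z_k$ is almost surely $\vartheta^k$, whereas it is $0$ under $\mu\otimes\mu$. The second case therefore applies, however small $\vartheta$ is.

### 5.3 Gaussian Sequences

**Corollary 8.** *Let $\mathbf Z$ be a real stationary ergodic Gaussian sequence with mean $0$ and variance $1$. Let $g$ be the density of the absolutely continuous part of its spectral measure.*

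*(a) If $\int|P|^2/g<\infty$ for some nonzero trigonometric polynomial $P$, then $s=0$. Otherwise $s=1$.*

*(b) Suppose the spectral measure has a $C^\infty$ density $g$ on the circle. If $g$ has no zero of infinite order, then $s=0$ and stability implies generalization. Otherwise some stable algorithm has $\mathrm{gen}\to1$ in probability.*

**Remark 6.** Fractional Gaussian noise has $1/g\in L_1$, so stable algorithms generalize for every Hurst index. By contrast, $g(\lambda)\propto\exp(-|\sin(\lambda/2)|^{-1/2})$ allows complete overfitting, although its covariances decay faster than any power.

## 6 Conclusions

On ergodic data, stable algorithms can overfit asymptotically only if an observation is singular with respect to distant observations. The singular mass is the exact worst-case gap on windows and over dominated sequences. For time-varying losses, the averaged $\varphi'$-coefficient takes its place. It remains open to find rates under quantitative forms of absolute continuity, and to give a spectral criterion for the usual gap when the Gaussian spectral density is not smooth.

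## A Proof of Theorem 1

By the Lebesgue decomposition, every bounded measurable $u$ satisfies
$$\mathbb E\big[(1-\chi_0)u(Z_0,Y_r)\mid Y_r\big]=\int u(z,Y_r)\,p_0(z)\,d\mu(z).\tag{A.1}$$
In particular $\int p_i\,d\mu\le1$. Thus $X_i$ is a difference of two numbers in $[0,1]$, and $|X_i|\le1$.

For $R\ge r$, let $\tilde\chi_0$ and $\tilde p_0(z)$ be the conditional expectations of $\chi_0$ and $p_0(z)$ given $(Z_j)_{|j|\le R-r}$. By martingale convergence in $L_1(\Pr)$ and in $L_1(\mu\otimes\Pr)$, we can choose $R$ so that
$$\mathbb E|\chi_0-\tilde\chi_0|+\mathbb E\int|p_0-\tilde p_0|\,d\mu\le\eta .$$
Define $\tilde X_j$ as $X_j$, using $\tilde\chi_0\circ\theta^j$ and $\tilde p_0\circ\theta^j$ in place of $\chi_j$ and $p_j$. Whatever $h_j$ is, we have $|\tilde X_j|\le1$ and $\mathbb E|X_j-\tilde X_j|\le\eta$.

Fix $i,j$ with $|i-j|\ge R$. Obtain $S^i$ from $S$ by overwriting the entries at distance less than $r$ from $i$ with a fixed point of $\mathcal Z$. Let $X_i'$ and $\tilde X_j'$ result from using $S^i$ as the first argument of $h_i$ and $h_j$. Both are bounded by $1$, and stability gives
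$$|X_i-X_i'|\le4r\gamma,\qquad|\tilde X_j-\tilde X_j'|\le4r\gamma .$$
Both $S^i$ and $\tilde X_j'$ are functions of $Y_r\circ\theta^i$. By (A.1), $\mathbb E[X_i'\mid Y_r\circ\theta^i]=0$. Hence $\mathbb E[X_i'\tilde X_j']=0$, and so
$$\mathbb E[X_iX_j]\le\eta+8r\gamma .$$
For each $i$, fewer than $2R$ indices $j$ satisfy $|i-j|<R$, and each contributes at most $1$. Summing over $i,j\in I$ proves the theorem. $\square$

## B Proof of Theorem 2

### B.1 Part (a)

Fix $r$. A bar denotes an average over $i\in I_n$. Taking $h_i=h$ in Theorem 1, we can write
$$\mathrm{gen}_{I_n}=\bar X+\frac1{|I_n|}\sum_{i\in I_n}\chi_i\,h(S,Z_i)-\int h(S,z)\,(1-\bar p(z))\,d\mu(z).\tag{B.1}$$
Let $a(z)=\mathbb E\,p_0(z)$. The measure $a\mu$ is the first marginal of the absolutely continuous part. Hence $a\le1$ almost everywhere and $\int(1-a)\,d\mu=s(r)$.

The middle term of (B.1) lies in $[0,\bar\chi]$, and $\int h(S,\cdot)(1-a)\,d\mu$ lies in $[0,s(r)]$. It follows that
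$$|\mathrm{gen}_{I_n}|\le s(r)+|\bar X|+|\bar\chi-s(r)|+\int|\bar p-a|\,d\mu .$$
Theorem 1 gives $\mathbb E|\bar X|\to0$, because $\eta$ is arbitrary. The mean ergodic theorem gives $\mathbb E|\bar\chi-s(r)|\to0$, and also $\mathbb E|\bar p(z)-a(z)|\to0$ for almost every $z$. The last expectation is at most $2$, so its integral tends to zero. Letting $r\to\infty$ proves (a).

### B.2 Part (b)

Fix an integer $K\ge1$. For any $r$, we can approximate $N_r$ by a set depending on finitely many coordinates, under the joint and product laws simultaneously. Doing this repeatedly gives integers $1=r_0<r_1<\dots<r_K$ and sets $E_1,\dots,E_K$ such that:

- $E_k$ depends only on $z$ and on the coordinates with $r_{k-1}\le|j|<r_k$;
- $E_k$ has joint probability at least $s-1/K$ and product probability at most $1/K^2$.

For $r_K\le i\le n-r_K$, define
$$u_i(S,z)=\frac1K\sum_{k=1}^K\mathbb I\big[(z,(Z_{i+j})_{r_{k-1}\le|j|<r_k})\in E_k\big].\tag{B.2}$$
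Each example enters at most one summand, so $u_i$ is $(1/K)$-stable.

For $n\ge2r_K+K$, take an interval $I$ of $K$ such indices and put $h=\max_{i\in I}u_i$. This function is also $(1/K)$-stable. For $i\in I$ we have $\mathbb E\,h(S,Z_i)\ge s-1/K$, while $\mathbb E\int h\,d\mu\le K/K^2$. Therefore $\mathbb E\,\mathrm{gen}_I\ge s-2/K$. Let $K\to\infty$ slowly with $n$, and use (a) for the matching upper bound.

### B.3 Part (c)

We first build a Markov chain that gradually forgets $Z_0$. We then run it backwards along a tree.

**Step 1: the chain.** Let $U_k$ be uniform on $[k]$, independently of each other and of $\mathbf Z$. Put $V_k=U_1+\dots+U_k$ and $r_k=k(k+1)$, and define
$$W_0=Z_0,\qquad W_k=(Z_{V_k+j})_{|j|\ge r_k}\quad(k\ge1).$$
For $k\ge2$, $W_k$ is a function of $(W_{k-1},U_k)$. Hence $(W_k)_{k\ge0}$ is a Markov chain. It has three properties.

**(P1)** $W_k$ is obtained from $Y_k$ by a Markov kernel. This holds because $r_k-V_k\ge k$.

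**(P2)** The law of $(W_0,W_k)$ gives mass at least $s$ to a null set of the product of its marginals. Indeed, given $V_k=v$, the variable $W_k$ has law $Q_{r_k}$ and determines $Y_{r_k+v}$. So some $(\mu\otimes Q_{r_k})$-null set has conditional probability at least $s$. Take the union over the finitely many $v$.

**(P3)** For fixed $j\ge1$ and bounded $g$, $\mathbb E[g(W_j)\mid W_k]\to\mathbb E\,g(W_j)$ in $L_2$ as $k\to\infty$. Indeed, $\mathbf Z'=\theta^{V_k}\mathbf Z$ is a copy of $\mathbf Z$ that is independent of the $U$'s and determines $W_k$. Averaging first over $U_k$ shows that $\mathbb E[g(W_j)\mid\mathbf Z']$ is a convex combination of shifts of an ergodic average of length $k$. The mean ergodic theorem and Jensen's inequality give the claim.

Let $\nu_k=\mathrm{Law}(W_0\mid W_k)$. By (P2) and approximation by rectangles, there is a finite partition $\xi_k$ of $\mathcal Z$ with
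$$\mathbb E\sum_{C\in\xi_k}(\nu_k(C)-\mu(C))_+\ge s-1/k.\tag{B.3}$$
Choose increasing integers $m_k$ with $m_k\gamma_{m_k}\ge k|\xi_k|$. Then choose $1=n_0<n_1<\cdots$ such that $n_{k-1}$ divides $n_k$ and $n_k\ge km_k$.

**Step 2: the sequence.** Let $\Omega=(\Omega_k)$ be consistent uniform residues modulo the $n_k$. Adding $1$ to $\Omega$ is an ergodic transformation, the odometer. The *level-$k$ blocks* are the intervals of length $n_k$ starting at integers congruent to $\Omega_k$. They are nested, and almost surely any two integers share a block.

Given $\Omega$, attach a label distributed as $W_k$ to each level-$k$ block. Given that label, draw the labels of its level-$(k-1)$ blocks independently from $\mathrm{Law}(W_{k-1}\mid W_k)$, and continue downwards. These laws are consistent in $k$, so Kolmogorov's theorem defines all labels jointly.

Let $\tilde Z_i$ be the label of $\{i\}$. The construction commutes with the shift, so $\tilde{\mathbf Z}$ is stationary. The labels of the blocks containing $0$ have the law of $(W_0,W_1,\dots)$ and are independent of $\Omega$.

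**Step 3: domination.** Sites with $|j|\ge n_k$ lie outside the level-$k$ block containing $0$. So $\tilde Y_{n_k}$ is conditionally independent of $\tilde Z_0$ given the label of that block. Together with (P1), this proves domination.

**Step 4: ergodicity.** Let $\phi$ be a bounded function of a finite window of $\tilde{\mathbf Z}$, and put $\phi_i=\phi\circ\theta^i$. The averages of $\mathbb E[\phi_i\mid\Omega]$ converge in $L_2$ to $\mathbb E\phi$, because the odometer is ergodic. It therefore suffices to show that $\mathbb E|\mathrm{Cov}(\phi_0,\phi_i\mid\Omega)|\to0$.

Fix $1\le j<k$. With probability $1-O(1/n_j)$, the window of $\phi_0$ lies in one level-$j$ block. In that case, for large $i$, the window of $\phi_i$ lies outside the level-$k$ block containing it. Given $\Omega$ and the label of this level-$k$ block, $\phi_0$ and $\phi_i$ are then independent.

The conditional mean of $\phi_0$ has the form $\mathbb E[g(W_j)\mid W_k]$. Here $g$ is one of at most $n_j$ bounded functions, determined by the position of the window in its level-$j$ block. By (P3), the covariance is small when $k$ is large. Let $i$, then $k$, then $j$ tend to infinity.

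**Step 5: the algorithm.** For $n=m_k$, let $\mu_S$ be the empirical measure and use the histogram rule
$$h(S,z)=\min\big\{1,\ n\gamma_n(\mu_S(C)-\mu(C))_+\big\},\qquad z\in C\in\xi_k.$$
For other $n$, put $h=0$. This rule is permutation-invariant and $\gamma_n$-stable. At $n=m_k$ it satisfies
$$\mathrm{gen}\ge\sum_{C\in\xi_k}(\mu_S(C)-\mu(C))_+-\frac{|\xi_k|}{n\gamma_n}.$$
With probability at least $1-1/k$ over $\Omega$, the sample lies in one level-$k$ block. Given the label of that block, $\mu_S$ then has mean $\nu_k$. Jensen's inequality and (B.3) give $\mathbb E\,\mathrm{gen}\ge s-3/k$. Part (a), applied to $\tilde{\mathbf Z}$, gives the matching upper bound. $\square$

## C Proof of Theorem 4

Fix $r$ and write
$$\mathrm{gen}^*=\frac1n\sum_iX_i+\frac1n\sum_i\Big(\chi_ih_i(S,Z_i)+\int h_i(S,z)(p_i(z)-1)\,d\mu(z)\Big).$$
The first average tends to zero in $L_2$ by Theorem 1. The $i$-th term of the second lies between
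$$-\int(1-p_i)_+\,d\mu\qquad\text{and}\qquad\chi_i+\int(p_i-1)_+\,d\mu .$$
By (3.1) and the ergodic theorem, the averages of these bounds converge in $L_1$ to $-b(r)$ and $b(r)$. Letting $r\to\infty$ proves the upper bound.

For the lower bound, repeat the construction of Section B.2 with sets $E_k$ whose joint probability exceeds their product probability by at least $b-1/K$. Take $h_i=u_i$ from (B.2) when $r_K\le i\le n-r_K$, and $h_i=0$ otherwise. These functions are $(1/K)$-stable, and
$$\mathbb E\,\mathrm{gen}^*\ge b-1/K-2r_K/n.$$
Let $K\to\infty$ slowly with $n$. $\square$

## D Proof of Theorem 5

### D.1 Stability of order $1/n$ suffices

Let $H_n$ be the entropy of $(Z_1,\dots,Z_n)$, and put $e_n=H_n-n\lim_m H_m/m$. Then $e_n$ is nonnegative, nondecreasing and $o(n)$. Write $\mathsf I$ for mutual information, and put $\iota(r)=\mathsf I(Z_0;(Z_j)_{j\le-r})$. The alphabet is finite and the tail is trivial, so $\iota(r)\to0$.

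Split $[n]$ into $J$ intervals of length at most $\lceil n/J\rceil$. Fix one interval $B$, and let $O$ be the sample outside it. Bounding the entropy of $O$ by the sum of the entropies of its two pieces gives $\mathsf I(Z_B;O)\le2e_n$.

Let $\sigma\in\{\pm1\}$ be the sign of $\mathrm{gen}^*$, and put $V=(O,\sigma)$. Then $\mathsf I(Z_B;V)\le2e_n+1$. Along a progression $i_1<i_2<\cdots$ of step $r$ in $B$, the chain rule gives
$$\mathsf I(Z_{i_l};V)\le\iota(r)+\mathsf I(Z_{i_l};V\mid Z_{i_1},\dots,Z_{i_{l-1}}).$$
Summing over $l$ and over the $r$ progressions, we get
$$\sum_{i\in B}\mathsf I(Z_i;V)\le|B|\,\iota(r)+r(2e_n+1).$$

For $i\in B$, overwrite the entries in $B$ by a fixed letter in the first argument of $h_i$. This changes the $i$-th term of $\sigma\,\mathrm{gen}^*$ by at most $2\gamma_n\lceil n/J\rceil$. The modified function $\sigma h_i$ is determined by $V$ and has oscillation at most $1$ in $z$. By Pinsker's inequality, the modified term has mean at most $\mathsf I(Z_i;V)^{1/2}$. Jensen's inequality now yields
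$$\mathbb E|\mathrm{gen}^*|\le2\gamma_n\lceil n/J\rceil+\Big(\iota(r)+\frac{Jr(2e_n+1)}n\Big)^{1/2}.$$
Let $n\to\infty$, and then $J,r\to\infty$.

### D.2 No weaker stability suffices

Suppose $\limsup_n n\gamma_n=\infty$. We hide sparse error-correcting checksums in the sequence.

**Parameters.** For each level $k\ge4$ we choose a sample size $n_k$ and put
$$D_k=\lceil1/\gamma_{n_k}\rceil,\qquad L_k=\lfloor n_k/k\rfloor,\qquad m_k=\lfloor4^{-k}L_k\rfloor .$$
The ratio $D_k/n_k$ can be made arbitrarily small with $n_k$ arbitrarily large. We may therefore arrange that $D_k\le n_k$, that the $m_k$ are positive and increasing, and that
$$n_k\,(en_k/D_k)^{D_k}\,2^{-m_k/2}\le2^{-k}.\tag{D.1}$$

**The sequence.** Let $(B_i)$ be i.i.d. fair bits, and fix maps $G_k:\mathbb F_2^{L_k}\to\mathbb F_2^{m_k}$. Independently, each time $t$ is a level-$k$ *trigger* with probability $k/L_k$. A trigger writes the packet $G_k(B_{t-L_k+1},\dots,B_t)$ on positions $t+1,\dots,t+m_k$.

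Since $\sum_kk4^{-k}<\infty$, each position is covered by finitely many packets almost surely. Let $C_i$ be the bit written at $i$ by the covering packet of highest level, using the latest one in case of a tie. Put $C_i=0$ if no packet covers $i$.

Let $Z_i=(B_i,C_i)$. This is a finite-valued stationary coding of an i.i.d. sequence. Every such coding has a trivial one-sided tail (Rokhlin & Sinai, 1961).

**The algorithm.** Fix $k$ and drop it from the notation. Call $t$ admissible if $L\le t\le n-m$, and put
$$O_t=(B_{t-L+1},\dots,B_t,C_{t+1},\dots,C_{t+m}).$$
A *codeword* is a word $(x,G(x))$. Let $u_i(S)$ be the maximum of
$$\big(1-d_H(O_t,(x,G(x)))/D\big)_+$$
over admissible $t$ with $t-L<i\le t$ and over all $x$ with $x_{i-t+L}=1$. Here $d_H$ is the Hamming distance, and an empty maximum is $0$.

Put $h_i(S,(y,c))=y\,u_i(S)$. One example affects at most one bit of $O_t$, so $h_i$ is $(1/D)$-stable, and $1/D\le\gamma_n$. The gap is
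$$\mathrm{gen}^*=\frac1n\sum_iu_i(S)\,(B_i-\tfrac12).$$
At sample sizes other than the $n_k$, put $h_i=0$.

**Correct decoding.** Let $\mathcal E_k$ be the event that the following two statements hold.

1. No level-$k$ packet with an admissible trigger meets another packet of level at least $k$.
2. For every admissible $t$, no codeword is at distance between $1$ and $D-1$ from $O_t$.

The expected number of admissible triggers is at most $2k^2$. So the first statement fails with probability at most
$$2k^2\sum_{j\ge k}2j4^{-j}=O(k^34^{-k}).$$
It depends only on the triggers. Condition on triggers for which it holds.

For the second statement, take the maps $G_k$ independent and uniformly random. Fix an admissible $t$ and a nonzero error pattern $(\epsilon',\epsilon'')\in\mathbb F_2^L\times\mathbb F_2^m$. We bound the probability that $O_t+(\epsilon',\epsilon'')$ is a codeword.

*Case 1: $t$ is a level-$k$ trigger.* Then $O_t=(x,G(x))$, and the event is $G(x+\epsilon')=G(x)+\epsilon''$. Its probability is $0$ if $\epsilon'=0$, and $2^{-m}$ otherwise.

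*Case 2: $t$ is not a level-$k$ trigger.* Write $G=G'+v$, where the map $G'$ and the vector $v\in\mathbb F_2^m$ are independent and uniform. Condition on everything except $v$. Each $C_{t+j}$ is either a constant or a constant plus some $v_{j'}$ with $j'\ne j$. The event is thus a linear system in which every variable occurs and each equation has at most two variables. A basis of its rows must involve all $m$ variables, so its rank is at least $m/2$. The probability is at most $2^{-m/2}$.

A union bound and (D.1) show that $\sum_k\Pr(\mathcal E_k^c)$ is finite on average over the maps. Fix maps for which it is finite.

On $\mathcal E_k$ we have $u_i\le B_i$ for all $i$. Equality holds whenever an admissible level-$k$ trigger lies in $[i,i+L)$. For all but a fraction $3/k$ of the indices $i$, such a trigger exists with probability at least $1-e^{-k}$, independently of $B_i$. Hence $\mathbb E\,\mathrm{gen}^*\to1/4$ along $(n_k)$. $\square$

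## E Proof of Applications

### E.1 Proof of Corollary 6

Let $m=\lfloor\sqrt n\rfloor$. A given example is drawn with probability at most $m/n$, so $A'$ is $(m/n)$-uniformly stable. Given $S$, the subsample is i.i.d. from the empirical measure. The expected training error of $A'$ therefore exceeds that of any fixed $\mathbf w$ by at most $\epsilon(m)$. Taking expectations over $S$ gives
$$\mathbb EF(A'(S))\le F(\mathbf w)+\epsilon(m)+\mathbb E\,\mathrm{gen}.$$
Theorem 2(a) finishes the proof. $\square$

### E.2 Proof of Corollary 7

In the first case there is a set $E$ with $\Pr\{(Z_0,Z_k)\in E\}>0$ such that the law of $(Z_0,Z_k)$ restricted to $E$ has a density $q$ with respect to $\mu\otimes\mu$. For $-r\le i\le-k$ and $0\le j\le r-k$, let $A_{ij}$ be the event that both $(Z_i,Z_{i+k})$ and $(Z_j,Z_{j+k})$ lie in $E$.

Consider the three pieces $(Z_t)_{t\le i}$, $(Z_t)_{i+k\le t\le j}$ and $(Z_t)_{t\ge j+k}$. By the Markov property, their joint law restricted to $A_{ij}$ has density $q(z_i,z_{i+k})\,q(z_j,z_{j+k})$ with respect to the product of their three laws. The middle piece contains $Z_0$, and the other two contain $Y_r$. By (AC),
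$$\Pr\big(A_{ij}\cap\{(Z_0,Y_r)\in N_r\}\big)=0.$$
Therefore $s(r)\le1-\Pr(\bigcup_{i,j}A_{ij})$, which tends to zero by ergodicity. Theorem 2(a) applies.

In the second case, for each $k\ge1$ choose a $(\mu\otimes\mu)$-null set $E_k$ containing $(Z_0,Z_k)$ almost surely. This already shows that $s=1$. Let $E$ be the union of all $E_k$ and their transposes, and put
$$h(S,z)=\frac1n\sum_{j=1}^n\mathbb I_{[(z,Z_j)\in E]}.$$
This function is permutation-invariant and $(1/n)$-stable. Almost surely $h(S,Z_i)\ge1-1/n$ for all $i$, while $\int h(S,\cdot)\,d\mu=0$. $\square$

### E.3 Proof of Corollary 8

**Part (a).** The conditional law of $Z_0$ given $Y_r$ is Gaussian with a deterministic variance. So $s(r)=0$ if this variance is positive, and $s(r)=1$ otherwise.

Let $\Gamma$ be the spectral measure. The variance is positive exactly when some $y\in L_2(\Gamma)$ is orthogonal to $e^{\mathrm ij\lambda}$ for all $|j|\ge r$ but is not orthogonal to $1$. Equivalently, $y\,d\Gamma=P\,d\lambda$ for a trigonometric polynomial $P$ of degree less than $r$ with nonzero constant term. For a given $P$, such a $y$ exists exactly when $\int|P|^2/g<\infty$. Multiplying any nonzero $P$ by a suitable $e^{\mathrm ij\lambda}$ makes its constant term nonzero. This proves (a).

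**Part (b).** If every zero of $g$ has finite order, the zeros are isolated and hence finite in number. A polynomial vanishing to sufficiently high order at each of them satisfies (a).

Suppose instead that $\lambda_0$ is a zero of infinite order. We show that the sample nearly satisfies the parity checks of a Reed–Solomon code. Fix $K\ge3$, and put $M=K+3$ and $x_j=j/(n+1)$. For $0\le k<K$, define
$$T_k(S)=\sum_{j=1}^nx_j^{M+k}(1-x_j)^Me^{-\mathrm ij\lambda_0}Z_j .$$
Extend $x^{M+k}(1-x)^M$ by zero outside $[0,1]$. Its $(M-1)$-th derivative is Lipschitz, so its $M$-th differences along the grid are $O(n^{-M})$. We also have $g(\lambda)\le C_M|1-e^{\mathrm i(\lambda-\lambda_0)}|^{2M}$. Parseval's identity then gives $\mathbb E|T_k|^2=O(n^{1-2M})$. Hence the set
$$\mathcal G=\{S\in\mathbb R^n:\ |T_k(S)|\le n^{1-M}\text{ for all }k<K\}$$
has probability $1-O(1/n)$.

Call $i$ *central* if $x_i\in[1/K,1-1/K]$. Suppose $S,S'\in\mathcal G$ differ exactly on a set $J$ with $|J|<K$, and let $i\in J$ be central. Combine the differences $T_k(S)-T_k(S')$ using the coefficients of $\prod_{j\in J\setminus\{i\}}(x-x_j)$. The absolute values of these coefficients sum to at most $2^K$. Only the $i$-th term survives, so
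$$x_i^M(1-x_i)^M\prod_{j\in J\setminus\{i\}}|x_i-x_j|\cdot|Z_i-Z_i'|\le2^{K+1}n^{1-M}.$$
It follows that $|Z_i-Z_i'|\le C_Kn^{-2}$. This also holds trivially for $i\notin J$.

Let $d(S,z)$ be the least Hamming distance from $S$ to a member of $\mathcal G$ that has $z$ in a central position, and put
$$h(S,z)=(1-d(S,z)/K)_+ .$$
This function is $(1/K)$-stable. It is measurable because its level sets are semialgebraic.

If $S\in\mathcal G$, then $h(S,Z_i)=1$ for every central $i$. Moreover, $h(S,z)>0$ only if $z$ is within $C_Kn^{-2}$ of a sample point, so $\int h(S,\cdot)\,d\mu=O(1/n)$. Thus $\mathrm{gen}\ge1-2/K-o(1)$ with probability tending to one. Letting $K\to\infty$ slowly with $n$ completes the proof. $\square$
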